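# Closed-form barriers and dual certificates of cone membership

Claude

*Autonomous unpublished manuscript*

**Abstract.** The dual of a sums-of-squares (SOS) cone has a simple log-determinant barrier, but no comparable formula is known for the SOS cone itself. We determine when one exists. A semialgebraic proper cone $K\subset\mathbb R^m$ has a closed-form logarithmically homogeneous self-concordant barrier if and only if its separating hyperplanes can be given in closed form, and the barrier parameter can then be taken arbitrarily close to $m$. When $K^*$ has a closed-form barrier, this is also equivalent to a closed formula for the dual membership certificates of Lee, Papp and Varga. As an application, the cone of SOS polynomials of degree $2d$ in $n$ variables has a barrier expressible by radicals, exponentials and logarithms if and only if $d^n\le4$. For $d^n\ge5$, no convex barrier, self-concordant or not, is given by a finite formula, even one that may solve arbitrary polynomial equations of degree less than $d^n$. Similar obstructions hold for nonnegative, SONC and SDSOS polynomials. In contrast, every copositive cone has a closed-form barrier.

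## 1. Introduction

Let $K\subset\mathbb R^m$ be a proper (closed, convex, pointed, full-dimensional) cone. If $b\notin K$, a vector $y\in K^*$ with $y^{\mathrm T}b<0$ proves this. We call a map $b\mapsto y$ that supplies such a vector for every $b\notin K$ a *separator*. Lee, Papp and Varga [15] showed that vectors of $K^*$ can also prove membership in $K$, provided that $K^*$ has a known logarithmically homogeneous self-concordant barrier (LHSCB). Their *B-certificates* are verified by a closed formula, but they are found by iteration.

This approach is needed because a linear image of a simple cone has no evident barrier, although its dual does. The standard example is the SOS cone, for which no simple LHSCB is known [23]. It is natural to ask whether one has merely been overlooked. Every proper cone has an infinite-dimensional family of LHSCBs, and every interior point has an open set of certificates, so there is a great deal of freedom in the search for a formula.

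Our first main result is that, for semialgebraic cones, three questions have the same answer: whether there is a closed-form barrier, a closed-form separator, or a closed-form B-certificate (Theorem 3.1). The difficult direction, proved in Section 4, turns a possibly discontinuous separator into a smooth barrier with parameter at most $m+\varepsilon$.

Our second main result answers these questions for SOS cones. A closed form exists exactly when $d^n\le4$ (Theorem 6.5). Otherwise, every formula for a barrier must solve an equation of degree at least $d^n$, even if exponentials and logarithms are available (Theorem 6.1). SOS quartics, for instance, form a cone of dimension $O(n^4)$. For $n\ge3$, no finite number of elementary operations and eigenvalue decompositions of order less than $2^n$ evaluates a barrier for it.

The obstruction, developed in Section 5, is already visible in one variable. Let $q$ be a quintic with a single, simple real root $\xi$. The only supporting functional of the SOS cone at $q^2$ is, up to scale, evaluation at $\xi$. The normalized gradient of any barrier converges to it, so a formula for a barrier would solve the quintic.

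**Relation to prior work.** Dual certificates were introduced for SOS cones by Davis and Papp [7] and extended to general cones in [15]. The closest impossibility result we know is due to Nie [21]; see also [28]. It shows that cones of nonnegative and copositive forms typically have no barrier $-\ln p$ with $p$ a *polynomial*, because the discriminant vanishes at interior points. That obstruction does not decide the present question: it applies to copositive cones, which do have closed-form barriers (Example 6.6). On the constructive side, Faybusovich [11] expressed the universal barrier of nonnegative univariate polynomials through definite integrals, and [13] reduces several conjugate barriers to univariate root-finding.

Algebraic obstructions for the solution of a *given* problem are well known [3, 22], as are obstructions to rational certificates [19, 27]. Here we must treat all barriers at once. We use classical ideas of Liouville (see [14]), asymptotic expansions of exp-log functions [8, 25], Benzécri's compactness of normalized cones [4], and Rosenlicht's cross-sections for solvable groups [26]. Theorem 3.1 is a closed-form counterpart of the oracle equivalences in [12].

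**Background: barriers and certificates.** A *barrier* is a differentiable convex function on $K^\circ$ that tends to $\infty$ at the boundary. Let $f$ be a $\nu$-LHSCB for a cone $\mathcal C$, with Hessian $H$ and local norm $\|\cdot\|_x$. Then [20]
$$H(x)x=-\nabla f(x),\qquad -\nabla f(x)^{\mathrm T}x=\nu,\qquad \|u\|_x\le-\nabla f(x)^{\mathrm T}u\quad(u\in\mathcal C),\tag{1.1}$$
and $x+h\in\mathcal C^\circ$ whenever $\|h\|_x<1$.

For $\mathcal C=K^*$, put $B(y)=H(y)+\nabla f(y)\nabla f(y)^{\mathrm T}$. A vector $y\in(K^*)^\circ$ is a *B-certificate* of $b$ if $B(y)^{-1}b\in K^*$. This implies $b\in K$, and it holds whenever $\|\nabla f(y)+b\|_y^*<1/(2\nu+2)$ [15, Sections 2 and 4].

The universal barrier
$$U_K(x)=\ln\int_{K^*}\exp(-x^{\mathrm T}y)\,dy$$
is an $m$-LHSCB [6, 17]. It satisfies $U_{A^{-1}K}(x)=U_K(Ax)+\ln|\det A|$. We use standard semialgebraic geometry [5] and valuation theory [9] freely.

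## 2. Closed-form maps

Fix an integer $r\ge4$. A monic polynomial is *admissible* if it has degree at most $r$ or has the form $z^j-a$.

**Definition 2.1.** An *$r$-formula* is a finite, loop-free program with real inputs and real constants. It may perform arithmetic operations, branch on signs, and list the real and imaginary parts of the roots of an admissible complex polynomial in lexicographic order. A map computed by an $r$-formula is *closed-form*. An *elementary $r$-formula* may also evaluate $\exp$, $\ln$, $\arctan$, and $\sin$ on $[-\pi,\pi]$.

For $r=4$, closed-form means piecewise expressible by radicals. In general, an $r$-formula can diagonalize $r\times r$ matrices. Closed-form maps are semialgebraic, and by quantifier elimination a formula can branch on any semialgebraic condition. Our positive results use $r$-formulas, and our negative results apply to elementary ones.

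Call an ordered field $k$ *$r$-closed* if every admissible polynomial over $k(i)$ splits in $k(i)$. We write $R$ for the real closure of $k$. Semialgebraic conditions on points over $k$ are interpreted in $R$.

**Lemma 2.2.** *Let $S$ be a semialgebraic set and $\mathcal R$ a semialgebraic relation. There is a closed-form $h$ with $\mathcal R(x,h(x))$ for all $x\in S$ if and only if, for every $r$-closed $k\supseteq\mathbb R$ and every $x\in S$ over $k$, some $y$ over $k$ satisfies $\mathcal R(x,y)$. It suffices to test fields of finite transcendence degree over $\mathbb R$.*

*Proof.* For necessity, run the formula in $k$ and use Tarski's transfer principle. Conversely, let $x$ be a point of $S$ over any real closed extension of $\mathbb R$. Every element of the $r$-closed field generated by $\mathbb R(x)$ is the value of a formula at $x$. Hence $x$ lies in one of the semialgebraic sets $\{x:\mathcal R(x,h(x))\}$, with $h$ a formula. By the compactness theorem finitely many of these sets cover $S$, and we branch among them. ∎

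**Lemma 2.3.** *Let $k$ be $r$-closed.*

1. *If $k\supseteq\mathbb R$, $0<\alpha\in R$, and $\delta>0$ is real, then some $t\in k$ satisfies $\alpha<t<(1+\delta)\alpha$.*
2. *The field of Puiseux series over $k$ is $r$-closed. So is every Hahn series field over $k$ with divisible monomial group.*

*Consequently, the derivative of a differentiable closed-form map is closed-form.*

*Proof.* For the natural valuation, $k$ has divisible value group, so $k$ and $R$ have the same value group. Both have residue field $\mathbb R$. This gives (1).

After adjoining $i$, the fields in (2) are henselian, with divisible value group and residue characteristic zero. Each finite extension therefore has the same degree as its residue extension, so none has degree between $2$ and $r$. Radicals are given by the binomial series.

For the last claim, evaluate a difference quotient with infinitesimal step in the Puiseux field, take its constant term, and apply Lemma 2.2. ∎

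**Lemma 2.4.**

1. *The domain of a closed-form map has a finite semialgebraic partition such that, on each piece, the map is the restriction of an analytic closed-form map defined on an open semialgebraic set.*
2. *For every $p$, every finite cover by open semialgebraic sets has a subordinate closed-form $C^p$ partition of unity on its union.*

*Proof.* Choose cells on which the program follows a single path, all intermediate values are continuous, and the multiplicity of each extracted root is constant. A multiple root of $z^j-a$ is $0$. For any other multiple root, replace the polynomial by the derivative of which it is a simple root. The implicit function theorem now extends the computation to a neighborhood of the cell, and selecting the continued root is a semialgebraic condition. This proves (1).

Every open semialgebraic set is a finite union of sets $\{P_1>0,\dots,P_l>0\}$. It is therefore the positivity set of a closed-form $C^p$ function $\sum\prod\max(P_j,0)^{p+1}$. Shrinking the cover and normalizing such functions proves (2). ∎

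## 3. Separators, certificates and barriers

**Theorem 3.1.** *For a semialgebraic proper cone $K\subset\mathbb R^m$ and $r\ge4$, the following are equivalent.*

- **(a)** *$K$ has a closed-form separator.*
- **(b)** *$K$ has an LHSCB with closed-form gradient.*
- **(c)** *For every $\varepsilon>0$, $K$ has an LHSCB $\phi-\mu\ln\psi$ with parameter at most $m+\varepsilon$, where $\mu$ is a constant and $\phi,\psi$ are closed-form and $C^3$.*

*If $K^*$ has an LHSCB $f$ with closed-form gradient, these are also equivalent to:*

- **(d)** *A closed-form map assigns to every $b\in K^\circ$ a B-certificate with respect to $f$.*

Lemma 2.3 gives (c)⇒(b), and (a)⇒(c) is proved in Section 4. The remaining implications use the following estimate. Fix $e\in K^\circ$.

**Lemma 3.2.** *Let $K$ be any proper cone, $b\in\operatorname{bd}K$ and $s>0$. Suppose that $y=-\nabla F(b+se)$ for a $\nu$-LHSCB $F$ of $K$, or that $y$ is a B-certificate of $b+se$ for a $\nu$-LHSCB $f$ of $K^*$. Then*
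$$y^{\mathrm T}(b+se)\le\nu^2s\,y^{\mathrm T}e.$$

*Proof.* In the first case, $1\le\|se\|_{b+se}\le s\,y^{\mathrm T}e$, and the left side equals $\nu\ge1$.

In the second case, put $v=-\nabla f(y)$. Every $w\in K^*$ can be written as $\alpha y+w'$, where $\alpha=v^{\mathrm T}w/\nu$ and $w'$ is $H(y)$-orthogonal to $y$. By (1.1), $\|w'\|_y^2\le\nu(\nu-1)\alpha^2$. The Cauchy–Schwarz inequality then gives
$$w^{\mathrm T}B(y)z\ge\tfrac2\nu(v^{\mathrm T}w)(v^{\mathrm T}z)\qquad(w,z\in K^*).$$
Take $z=B(y)^{-1}(b+se)$, so that $y^{\mathrm T}(b+se)=(\nu+1)v^{\mathrm T}z$. Take $w\in K^*$ with $w^{\mathrm T}b=0$ and $w^{\mathrm T}e=1$. The left side above is then $s$. Since $y-w/\|w\|_y\in K^*$, we have $v^{\mathrm T}w\ge\|w\|_y\ge1/y^{\mathrm T}e$. Hence $y^{\mathrm T}(b+se)\le\frac12\nu(\nu+1)s\,y^{\mathrm T}e$. ∎

*Proof of (b)⇒(a) and (d)⇒(a).* For $b\notin K$, let $t^*>0$ satisfy $b+t^*e\in\operatorname{bd}K$. Lemmas 2.2 and 2.3 provide a closed-form $t$ with $0<t-t^*<t/\nu^2$. Let $y$ be the negative gradient, or the certificate, at $b+te$. Then $y\in K^*$, and Lemma 3.2 gives $y^{\mathrm T}b\le(\nu^2(t-t^*)-t)\,y^{\mathrm T}e<0$. ∎

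*Proof of (b)⇒(d).* Let $F$ be the barrier in (b), let $\nu$ be the parameter of $f$, and let $y_b$ minimize $f(y)+b^{\mathrm T}y$. Then $b^{\mathrm T}y_b=\nu$. Put $y_0=-\nabla F(b)$.

For $0\ne x\in K$ we have $b-x/\|x\|_b\in K$, so $y_b^{\mathrm T}x\le\nu\|x\|_b\le\nu y_0^{\mathrm T}x$. Thus $\nu y_0-y_b\in K^*$, and $f(y_0)\le f(y_b)+\nu\ln\nu$. Also, $b^{\mathrm T}y_0$ is the parameter of $F$. The optimality gap at $y_0$ is therefore bounded independently of $b$.

After a bounded number of damped Newton steps, the Newton decrement is less than $1/(2\nu+2)$ [20, Chapter 5], and the iterate is a B-certificate. Each step is closed-form. ∎

## 4. From a separator to a barrier

Throughout this section we assume (a), and we choose coordinates in which $x_1>0$ on $K\setminus\{0\}$. The plan is to attach to each $b\in K^\circ$ a closed-form basis in which $K$ is well-rounded. On the resulting compact family of cones, the universal barrier can be approximated by a polynomial. The difficulty is to make the basis vary smoothly with $b$, uniformly up to the boundary.

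### 4.1. Normalized cones and their limits

Let $\mathfrak C$ be the space of proper cones containing $e_1$ in their interior, with the Hausdorff topology on their intersections with the unit ball $\mathbb B$. Put $M(\mathcal C)=(\mathcal C-e_1)\cap(e_1-\mathcal C)$. The set
$$\mathfrak C_0=\{\mathcal C\in\mathfrak C:\ 3^{-m}\mathbb B\subseteq M(\mathcal C)\subseteq3^m\mathbb B\}$$
is compact by Blaschke's selection theorem. Let $G_0$ be the group of upper triangular matrices with positive diagonal and first column $e_1$.

**Lemma 4.1.** *A closed-form map assigns to each $T\in GL_m$ with $Te_1\in K^\circ$ a matrix $g\in G_0$ such that $(Tg)^{-1}K\in\mathfrak C_0$.*

*Proof.* By Lemma 2.2 we may work over an $r$-closed field $k\supseteq\mathbb R$. Let $b=Te_1$, and let $\|\cdot\|$ be the $R$-valued norm with unit ball $(K-b)\cap(b-K)$. Every $y\in K^*$ with $y^{\mathrm T}b=1$ satisfies $|y^{\mathrm T}x|\le\|x\|$.

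Put $v_1=b$, and choose such a vector $y_1$ over $k$. For $j=2,\dots,m$, choose $v_j$ over $k$ in the common kernel of $y_1,\dots,y_{j-1}$, scaled by Lemma 2.3 so that $1<\|v_j\|\le2$. One of $b\pm v_j$ lies outside $K$. The separator therefore gives $y_j\in K^*$ over $k$ with $y_j^{\mathrm T}b=1$ and $|y_j^{\mathrm T}v_j|>1$.

If $\|\sum a_jv_j\|\le1$, applying $y_j$ gives $|a_j|\le1+2\sum_{l<j}|a_l|$, so $|a_j|\le3^{j-1}$. Hence $V=[v_1,\dots,v_m]$ satisfies $V^{-1}K\in\mathfrak C_0$. Gram–Schmidt orthogonalization factors $T^{-1}V=gO$ over $k$, with $g\in G_0$ and $O$ orthogonal and fixing $e_1$. Then $(Tg)^{-1}K=OV^{-1}K\in\mathfrak C_0$. ∎

We next parametrize the limits of the cones $T^{-1}K$. Membership in $K$ is a Boolean function of the signs of nonzero polynomials $P_1,\dots,P_s$. Let $GL_m$ act on itself by right multiplication, and take the Zariski closure of the image of
$$T\mapsto([T:1],[P_1\circ T],\dots,[P_s\circ T])$$
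in a product of projective spaces.

Equivariant resolution of singularities [16, Sections 3.4–3.5] turns this closure into a smooth projective $GL_m$-variety $X$ over $\mathbb R$. It contains $GL_m$ as the complement of a divisor with simple normal crossings, and each map $T\mapsto[P_j\circ T]$ extends to a morphism on $X$. By [18, Corollary 1.6], $X$ embeds equivariantly in the projective space of a representation $W_0$, say by $T\mapsto[v\cdot T]$. Put
$$w(T)=(v\cdot T,\ P_1\circ T,\dots,P_s\circ T)\in W=W_0\times\dots\times W_s,$$
where $W_j$, for $j\ge1$, is the space of polynomials of degree at most $\deg P_j$.

The group $\mathbf G=GL_m\times\mathbb R_{>0}^{s+1}$ acts linearly on $W$ from the right, with the second factor scaling the components. Let $G=G_0\times\mathbb R_{>0}^{s+1}$. It is an open convex subset of an affine space $1+\mathfrak g$, whose dimension we denote by $q$.

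For $w\in W$ with nonzero components, let $K_w$ be the closure of the set of $x$ at which $w_1,\dots,w_s$ are nonzero and have signs satisfying the Boolean condition. Thus $K_{w(T)}=T^{-1}K$. Define
$$Y=\{w\in\operatorname{cl}(w(I)\mathbf G):\ \text{all }w_j\ne0,\ K_w\in\mathfrak C\},$$
$$Y_0=\{w\in Y:\ \text{all }|w_j|=1,\ K_w\in\mathfrak C_0\}.$$
These sets are semialgebraic, and $Y$ is $G$-invariant.

Away from the zeros of $w_1,\dots,w_s$, the signs are stable under perturbation of $w$. So if points of $Y$ or of $w(I)\mathbf G$ converge to $w$, every limit of their cones agrees with $K_w$ away from these zeros. For $w\in Y$, the cones therefore converge to $K_w$. The same observation shows that $Y_0$ is compact.

The action of $G$ on $Y$ is free. Indeed, an element of $G_0$ that preserves $M(K_w)$ generates a bounded group, so it is the identity.

**Lemma 4.2.** *There is a closed-form map $\kappa:Y\to G$ such that $w\kappa(w)$ lies in $Y_0$ and depends only on the orbit $wG$.*

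*Proof.* We first move $w$ into $Y_0$, without requiring invariance. Let $w\in Y$ be a point over an $r$-closed field $k\supseteq\mathbb R$, and let $x=[w_0]\in X(k)$. Choose local parameters $z$ at $x$, defined over $k$, in which the boundary of $GL_m$ is a union of coordinate hyperplanes.

Each component of $w(T)$ is nowhere zero on $GL_m$ and extends projectively to $X$. Near $x$ it is therefore a Laurent monomial in the boundary parameters times a regular vector function that is nonzero at $x$. Its limiting direction as $T\to x$ thus depends only on the signs of those parameters. Since $w\in Y$, some choice of signs gives the directions of $w_0,\dots,w_s$.

With these signs, the equations $z_j=\pm\epsilon$ define an algebraic arc $T_\epsilon\in GL_m(k((\epsilon)))$ with $T_\epsilon^{-1}K\to K_w$. Apply Lemma 4.1 to $T_\epsilon$. By Lemma 2.3, the resulting matrix $g_\epsilon$ is a Puiseux series over $k$. Both $g_\epsilon$ and its inverse stay bounded as $\epsilon\to0$, since $M(T_\epsilon^{-1}K)$ converges to a convex body. The constant term $g\in G_0(k)$ satisfies $g^{-1}K_w\in\mathfrak C_0$. Normalizing the components needs only square roots. By Lemma 2.2, a closed-form group element moves each $w\in Y$ into $Y_0$.

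It remains to choose a representative of each orbit by a closed-form group element; the first part can then be applied to that representative. There is a chain $\{1\}=G^0\subset\dots\subset G^q=G$ with $G^j=G^{j-1}\rtimes\{a_j(t)\}$. Here $a_j$ is either an additive group of elementary matrices or a multiplicative group of scalings.

Suppose that $c(w)$ is a representative of $wG^{j-1}$, chosen in this way. The curve $t\mapsto c(wa_j(t))$ is injective, because the action is free. Replacing $w$ by another point of $wG^j$ reparametrizes it by $t\mapsto t+t_0$ or $t\mapsto t_0t$.

Take the first coordinate of the curve that is not eventually constant. Let $\sum c_\theta t^\theta$ be its Puiseux expansion at infinity, and let $\theta$ be the largest nonzero exponent that occurs.

- In the multiplicative case, $c_\theta$ becomes $c_\theta t_0^\theta$. Choose $t_0$ to give it absolute value $1$.
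- In the additive case, $c_{\theta-1}$ becomes $c_{\theta-1}+\theta c_\theta t_0$. Choose $t_0$ to make it zero.

In both cases $t_0$ is unique, so $c(wa_j(t_0))$ depends only on $wG^j$. In a semialgebraic family only finitely many $\theta$ occur and the coefficients are semialgebraic, so $t_0$ is semialgebraic in $w$. It is closed-form by Lemmas 2.2 and 2.3. ∎

### 4.2. A smooth choice of representatives

Call a continuous function $\varphi$ on $Y$ *orbit-smooth* if $A\mapsto\varphi(wA)$ is smooth near $1\in\mathbf G$, with derivatives jointly continuous in $(w,A)$.

**Lemma 4.3.** *Let $\varphi$ be orbit-smooth, $Q\subset Y$ compact and $\delta>0$. There is a polynomial $\Psi$ on $W$ such that, for every $w\in Q$, the derivatives of $A\mapsto(\Psi-\varphi)(wA)$ of orders $0,\dots,3$ at $A=1$ have norm at most $\delta$.*

*Proof.* Convolve $\varphi$ over $\mathbf G$ with a smooth bump function concentrated near $1$. This changes the derivatives by at most $\delta/2$. In the convolution, replace $\varphi$ by a polynomial that is uniformly close to it on the relevant compact set. Derivatives fall on the bump function, so the further error can be made less than $\delta/2$. The result is a polynomial because the action is linear. ∎

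By Cholesky factorization, each $G$-orbit in $Y$ contains exactly one point $u$ with $\nabla^2U_{K_u}(e_1)=mI$ and all $|u_j|=1$. These points form a set $\Gamma_*$, which is compact because it is a continuous image of $Y_0$. The map $\Phi_*(ug)=g-1$, for $u\in\Gamma_*$ and $g\in G$, is orbit-smooth.

Call a $C^1$ map $\Phi:W\to\mathfrak g$ a *slice function* if, for every $u\in\Gamma_*$, the map $\theta\mapsto\Phi(u(1+\theta))-\theta$ and its derivative have norm less than $1/4$ on $\{|\theta|\le1/2\}$. This condition is stable under $C^1$-small perturbations.

By the contraction principle, $\Phi(u(1+\theta))$ has exactly one zero in this ball, and it satisfies $|\theta|<1/4$. The corresponding points form a compact set $\Gamma_\Phi$ that meets each orbit once, transversally. Define the continuous map $\tau_\Phi:Y\to G$ by $w\tau_\Phi(w)\in\Gamma_\Phi$. If $\Phi$ is semialgebraic, then so are $\Gamma_\Phi$ and $\tau_\Phi$, since $\Gamma_\Phi$ is open and closed in $Y\cap\Phi^{-1}(0)$.

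**Proposition 4.4.** *Let $Y'$ be a closed, $G$-invariant, semialgebraic subset of $Y$, and let $p\ge3$. There is a closed-form slice function $\Phi$ of class $C^p$ such that $\tau_\Phi$ is closed-form on $Y'$.*

*Proof.* We use induction on $\dim Y'$. For $Y'=\emptyset$, approximate $\Phi_*$ using Lemma 4.3.

*Step 1: removing a smaller invariant set.* By Lemma 2.4, there is a relatively open semialgebraic $V\subseteq Y'$, with $\dim(Y'\setminus V)<\dim Y'$, on which $\kappa$ is locally the restriction of one of finitely many analytic closed-form maps. Let $Z$ be the closure in $Y$ of
$$\{w\in Y':\ \dim\{g:wg\notin V\}=q\},$$
and put $S=Y'\setminus Z$. The set $Z$ is invariant. Counting the dimension of $\{(w,g)\in Y'\times G:wg\notin V\}$ gives $\dim Z<\dim Y'$.

Let $l=\dim Y'+1$. The tuples $(g_1,\dots,g_l)$ for which some $w\in S$ has all $wg_j\notin V$ form a set of dimension at most $\dim Y'+l(q-1)<lq$. Choose a tuple outside it. Since $\kappa(w)=g_j\kappa(wg_j)$, finitely many analytic closed-form maps represent $\kappa$ locally on $S$. A partition of unity gives a closed-form $C^p$ extension $\tilde\kappa$ of $\kappa|_S$ to a neighborhood of $S$.

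Let $\Phi$ be the slice function of class $C^{p+3}$ that the induction hypothesis provides for $Z$. Write $\Gamma=\Gamma_\Phi$, $\tau=\tau_\Phi$ and $\sigma(w)=w\tau(w)$. Put
$$Z_0=\Gamma\cap Z,\qquad \epsilon(w)=\min\{1,\operatorname{dist}(w,Z_0)\}.$$

*Step 2: Newton's method along orbits.* Let $J(w)$ be the derivative of $\theta\mapsto\Phi(w(1+\theta))$ at $0$, and put
$$\mathcal N(w)=w\,(1-J(w)^{-1}\Phi(w)).$$
Near $\Gamma$ this map is closed-form and preserves orbits. Taylor's formula gives $\Phi\circ\mathcal N=\mathcal A[\Phi,\Phi]$, where $\mathcal A$ is a $C^p$ family of bilinear maps. On a small neighborhood $\mathcal U$ of $\Gamma$ in $W$, the iteration therefore converges quadratically, and the Newton steps have total length $O(|\Phi|)$.

Put $u_j=\Phi\circ\mathcal N^j$. Let $\|\cdot\|_p$ denote the largest norm of a derivative of order $0,\dots,p$ at a given point. The chain rule bounds the derivatives of $\mathcal N^j$ exponentially in $j$, so $\|u_{j+1}\|_p\le C^{j+1}\|u_j\|_p^2$.

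Choose $j_0$ with $2^{j_0}>p$. Then $u_{j_0}$ is a form of degree $2^{j_0}$ in $\Phi$ with $C^p$ coefficients, so $\|u_{j_0}\|_p=O(|\Phi|)$. It follows that, for some constant $C_1$,
$$\|u_j\|_p\le(C_1|\Phi|)^{2^{j-j_0}}\qquad\text{on }\mathcal U,\quad j\ge j_0.\tag{4.1}$$

*Step 3: an invariant starting point.* Fix a small $\eta>0$. Lemma 2.4 gives finitely many analytic closed-form maps $h_j$ into $G$ that represent $\tau$ on the pieces of $Z\cap Y_0$. Add finitely many constant maps so that
$$E(u)=\min_j|h_j(u)-\tau(u)|<\eta/2\qquad(u\in Y_0),$$
where the minimum is over the maps defined at $u$.

The function $E$ is semialgebraic, upper semicontinuous, and zero on $Z\cap Y_0$. By compactness, $\sup\{E(u):\epsilon(\sigma(u))\le t\}$ tends to $0$ with $t$. This supremum is semialgebraic in $t$ and at most $\eta/2$. Hence $E(u)<\eta\,\epsilon(\sigma(u))^c$ on $S\cap Y_0$ for some rational $c>0$.

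This inequality is open in $u$ and convex in the value $h_j(u)$. A partition of unity therefore gives a closed-form $C^p$ map $\beta$ into $G$, defined near $S\cap Y_0$, with
$$|\beta(u)-\tau(u)|<\eta\,\epsilon(\sigma(u))^c\qquad(u\in S\cap Y_0).$$
Put $\pi(w)=\hat w\beta(\hat w)$, where $\hat w=w\tilde\kappa(w)$. This map is closed-form and $C^p$ near $S$. On $S$ it is constant along orbits, and $\pi(w)=\sigma(w)g$ with $|g-1|\le C\eta\,\epsilon(\sigma(w))^c$. The constant $C$ does not depend on $\eta$.

For $\eta$ small enough, $\Gamma\cap S$ thus has a bounded open semialgebraic neighborhood $\Omega\subseteq W\setminus Z_0$ on which
$$\pi\in\mathcal U,\qquad C_1|\Phi\circ\pi|<\tfrac12\epsilon^c.\tag{4.2}$$

*Step 4: moving the slice to a Newton iterate.* The set $\Gamma\cap S$ is closed in $W\setminus Z_0$. Choose a closed-form $C^p$ function $\chi$ on $W\setminus Z_0$, with support in $\Omega$, that equals $1$ on an open semialgebraic neighborhood $\Omega'$ of $\Gamma\cap S$.

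By the Łojasiewicz inequality [5, Proposition 2.6.4], there are $C,N$ such that $\|\chi\|_p$ and $\|\pi\|_p$ are at most $C\epsilon^{-N}$ on the support of $\chi$, and
$$\operatorname{dist}(w,W\setminus\Omega')\ge\epsilon(w)^N/C\qquad(w\in\Gamma\cap S).\tag{4.3}$$
Put $\psi_j=\chi\cdot(u_j\circ\pi)$. By (4.1) and (4.2),
$$\|\psi_j\|_p\le C'\epsilon^{-N'}(\epsilon^c/2)^{2^{j-j_0}},$$
with $C',N'$ independent of $j$. For large $j$, the function $\psi_j$ therefore extends by zero to a $C^p$ function on $W$, and it tends to $0$ in $C^p$. So $\Phi'=\Phi-\psi_j$ is a closed-form slice function for large $j$. It vanishes on $Z_0$, whence $\tau_{\Phi'}=\tau$ on $Z$.

For $w\in S$, put $w'=\mathcal N^j(\pi(w))$. This point lies in the orbit of $w$ and is obtained from $\sigma(w)$ by a group element close to $1$. By transversality, (4.1) and (4.2),
$$|w'-\sigma(w)|\le C|\Phi(w')|\le C\bigl(\epsilon(\sigma(w))^c/2\bigr)^{2^{j-j_0}}.$$
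By (4.3), we can choose $j$ so that $w'\in\Omega'$ for all $w\in S$. Then $\chi(w')=1$ and $\pi(w')=\pi(w)$. Consequently $\psi_j(w')=\Phi(w')$, that is, $\Phi'(w')=0$.

Thus $w'$ is the point of $\Gamma_{\Phi'}$ in the orbit of $w$. The group element taking $w$ to $w'$ is a product of closed-form factors, so $\tau_{\Phi'}$ is closed-form on $S$ as well. ∎

### 4.3. The barrier

*Proof of (a)⇒(c).* Apply Proposition 4.4 with $Y'=Y$ and $p=3$, and write $\Gamma,\tau,\sigma$ as above. For $b\in K^\circ$ with $b_1=1$, put $T_b=[b,e_2,\dots,e_m]$. Let $g_b$ be the $G_0$-component of $\tau(w(T_b))$, and set
$$T(b)=T_bg_b,\qquad w_b=\sigma(w(T_b)).$$
These maps are closed-form, and they are $C^3$ by the implicit function theorem. Moreover, $K_{w_b}=T(b)^{-1}K$.

The function $\varphi(w)=U_{K_w}(e_1)$ is orbit-smooth. Let $\Psi$ approximate it on $\Gamma$ as in Lemma 4.3. For $b\in K^\circ$ and $\bar b=b/b_1$, define
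$$F(b)=\Psi(w_{\bar b})-\ln\bigl(b_1^m\det T(\bar b)\bigr).$$
Then $F=U_K+E$, where $E(b)=(\Psi-\varphi)(w_{\bar b})$ is bounded and homogeneous of degree zero.

To estimate the derivatives of $E$, fix $b$ with $b_1=1$, and put $\ell=T(b)^{\mathrm T}e_1$. This vector lies in $K_{w_b}^*$ and has $\ell_1=1$, so it is bounded independently of $b$. Let
$$A(h)=\Bigl[\frac{e_1+h}{\ell^{\mathrm T}(e_1+h)},\ e_2-\ell_2e_1,\ \dots,\ e_m-\ell_me_1\Bigr].$$
For $b'=T(b)(e_1+h)$ we have $T(b)A(h)\in T_{\bar b'}G_0$, and $A(0)\in G_0$. Therefore
$$w_{\bar b'}=\sigma\bigl(w_bA(h)A(0)^{-1}\bigr).$$
By the implicit function theorem and the compactness of $\Gamma$, this equals $w_b\tilde A(h)$ for some $\tilde A(h)\in\mathbf G$ with $\tilde A(0)=1$. The first three derivatives of $\tilde A$ at $0$ are bounded independently of $b$ and $\Psi$.

The matrix $T(b)^{\mathrm T}\nabla^2U_K(b)T(b)=\nabla^2U_{K_{w_b}}(e_1)$ is uniformly positive definite. So, for any $\delta\in(0,1)$, a suitable $\Psi$ gives
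$$|D^jE(b)[h,\dots,h]|\le\delta\|h\|_b^j\qquad(j=2,3)$$
in the local norm of $U_K$. It follows that $\mu F$ is a $\mu m$-LHSCB for $\mu=(1+\delta/2)^2(1-\delta)^{-3}$. Taking $\delta$ small completes the proof of Theorem 3.1. ∎

## 5. An obstruction at the boundary

We now allow elementary formulas. These are definable in the o-minimal structure $\mathbb R_{\mathrm{an},\exp}$, which has analytic cell decomposition. In it, every definable function of one variable is eventually bounded by an iterated exponential [10]. Call a field $k\subseteq\mathbb R$ *elementary* if it is closed under all operations of elementary $r$-formulas.

**Lemma 5.1.** *Let $k$ be elementary. Let $h(t)$ be bounded and computed, for large $t$, by an elementary $r$-formula with constants in $k$. Then $\lim_{t\to\infty}h(t)$ exists and lies in $k$.*

*Proof.* We use the field $\mathbb T$ of logarithmic-exponential series [8], [1, Appendix A]. It is a subfield of a Hahn field $\mathbb R[[\mathfrak M]]$ and an elementary extension of $\mathbb R_{\mathrm{an},\exp}$, in which restricted analytic functions act by Taylor expansion. The exponential maps its purely infinite series onto the monomial group $\mathfrak M$. It contains an element $x>\mathbb R$ that is a monomial, as are all its iterated logarithms. The required limit is the constant term of $h(x)$.

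Consider the subgroups $\mathfrak N\subseteq\mathfrak M$ such that $\ln\mathfrak n\in k[[\mathfrak N]]$ for all $\mathfrak n\in\mathfrak N$. Together they generate a largest such subgroup, $\mathfrak M_k$. The field $\mathbb T_k=\mathbb T\cap k[[\mathfrak M_k]]$ contains $x$. By maximality, $\exp u\in\mathfrak M_k$ for every purely infinite $u\in\mathbb T_k$. In particular, $\mathfrak M_k$ is divisible.

Since $\mathbb T$ is real closed, Lemma 2.3 shows that $\mathbb T_k$ is $r$-closed. The Taylor coefficients of $\exp,\ln,\arctan,\sin$ at the relevant points of $k$ lie in $k$, so $\mathbb T_k$ is closed under these functions too. (For infinite $u$, use $\arctan u=\pm\pi/2-\arctan(1/u)$.) Hence $h(x)\in\mathbb T_k$. ∎

**Proposition 5.2.** *Let $K$ be a proper cone. Suppose that an elementary $r$-formula computes one of the following: a barrier for $K$, the gradient of a barrier, a separator, or a B-certificate of each $b\in K^\circ$. Let $k$ be an elementary field containing the constants of the formula. Then every $b\in k^m\cap\operatorname{bd}K$ has a nonzero $y\in k^m\cap K^*$ with $y^{\mathrm T}b=0$.*

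*Proof.* Take $e\in K^\circ$ rational. Let $y_t$ be the separator at $b-e/t$, or the certificate or negative gradient at $b+e/t$. By Lemma 5.1, $y_t/|y_t|$ has a limit $y\in k^m$.

In the separator case, $0\le y_t^{\mathrm T}b<y_t^{\mathrm T}e/t$. In the certificate case, Lemma 3.2 applies. For a barrier $F$ and any fixed $x\in K^\circ$, convexity gives
$$y_t^{\mathrm T}(x-b-e/t)\ge F(b+e/t)-F(x)>0$$
for large $t$. In each case, $y\in K^*$ and $y^{\mathrm T}b=0$.

If only $F$ is given by a formula, replace the gradient by a vector of difference quotients. The threshold below which every step size gives relative error at most $1/t$ is a positive definable function of $t$. The reciprocal of a suitable iterated exponential of $t$ is therefore a small enough step, and the limit $y$ is unchanged. ∎

Fix finitely many real constants. Let $k_a$ be the elementary field generated by these constants and the coordinates of a vector $a$.

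**Lemma 5.3.** *Let $\xi(a)$ be a real analytic function on a ball. Suppose that it is algebraic over $\mathbb C(a)$ of degree $N>r$, with Galois group $S_N$. Then $\{a:\xi(a)\in k_a\}$ is meagre.*

*Proof.* There are countably many formulas with the given constants. If the set is not meagre, one of them equals $\xi$ on a definable set with nonempty interior. On a smaller ball, it follows a single path and all intermediate values are analytic.

Thus $\xi$ lies at the top of a tower of fields of meromorphic germs over $\mathbb C(a)$, each closed under partial differentiation. Each step adjoins to a field $L$ an element $\theta$ of one of three kinds: a root of an admissible polynomial, an element whose partial derivatives lie in $L$, or an element whose logarithmic derivatives lie in $L$. (For $\sin u$, adjoin $\exp(iu)$.)

Suppose that $\theta$ is algebraic over $L$, of degree $j$. If it is of the second kind, then $j\theta-\operatorname{tr}\theta$ is constant, so $\theta\in L$. If it is of the third kind, then $\theta^j/\operatorname{Norm}\theta$ is constant, so $\theta$ is a radical. Each step is therefore either purely transcendental, or contained in a Galois extension whose group is cyclic or embeds in $S_r$.

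The group $A_N$ is simple and nonabelian, and its order exceeds $r!$. Hence the Galois group of the original minimal polynomial of $\xi$ still contains $A_N$ after each step. So $\xi$ does not lie in the last field, a contradiction. ∎

## 6. Application to polynomial optimization

We identify polynomials of degree at most $2d$ in $n$ variables with forms of degree $2d$ in $x_0,\dots,x_n$. Let
$$\mathscr D_{n,d}\subseteq\Sigma_{n,d}\subseteq\mathscr P_{n,d}$$
be the cones of sums of squares of binomials (SDSOS), sums of squares, and nonnegative forms. The SONC cone and the factor-width cones of width at least two also lie between $\mathscr D_{n,d}$ and $\mathscr P_{n,d}$.

### 6.1. Cones without a closed-form barrier

**Theorem 6.1.** *Let $K$ be a closed convex cone, and suppose that either*

1. *$\Sigma_{n,d}\subseteq K\subseteq\mathscr P_{n,d}$ and $N=d^n$; or*
2. *$d$ is even, $\mathscr D_{n,d}\subseteq K\subseteq\mathscr P_{n,d}$ and $N=(d/2)^n$.*

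*If $4\le r<N$, then no elementary $r$-formula computes a barrier for $K$, the gradient of a barrier, a separator, or a B-certificate of each $b\in K^\circ$ with respect to any LHSCB of $K^*$.*

*Proof.* Let $a$ be the coefficient vector of a system $q_1,\dots,q_n$ of forms of a common degree $D$ in $n+1$ variables. The generic system has $D^n$ solutions, with Galois group $S_{D^n}$ over $\mathbb C(a)$ [29]. The ratio of the last coordinate to the first takes distinct values on them.

We exhibit a ball of vectors $a$ and points $b(a)\in\operatorname{bd}K$, polynomial in $a$, with the following property. From any nonzero $y\in K^*$ with $y(b(a))=0$, arithmetic and square roots recover this ratio at one of at most two real analytic solutions. If a formula existed, Proposition 5.2 would place that ratio in $k_a$ for every $a$ in the ball. This contradicts Lemma 5.3 and Baire's theorem.

*Case 1.* Take $D=d$ and $b(a)=\sum q_j^2$. The center of the ball is the following system.

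For odd $d$, let $q_j=|x|^{d-1}x_j$. Its real zero set is $\mathcal Z=\{e_0\}$.

For even $d$, put $\rho=x_1^2+\dots+x_{n-1}^2$ and $\omega=x_n^2-x_0^2$, and let
$$q_j=2|x|^{d-2}x_0x_j\quad(1\le j<n),\qquad q_n=|x|^{d-2}(\rho+\omega).$$
Now $\mathcal Z=\{e_0\pm e_n\}$, and
$$\sum q_j^2=|x|^{2d-4}\bigl(\rho^2+2\rho(x_0^2+x_n^2)+\omega^2\bigr).$$

In both cases the zeros in $\mathcal Z$ are simple. Let $I$ be their homogeneous ideal, generated by $x_1,\dots,x_n$ or by $x_1,\dots,x_{n-1},\omega$, respectively. Expanding the power of $|x|$ shows that $\sum q_j^2$ is a sum of squares of forms that span $I_d$. That is, it has a positive definite Gram matrix on $I_d$.

For nearby $a$, these zeros persist, so $b(a)\in\operatorname{bd}K$. A linear change of variables close to the identity moves them back to $\mathcal Z$. Then $b(a)$ lies in the span of $I_d\cdot I_d$. It still has a positive definite Gram matrix on $I_d$, because a surjective linear map is open.

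Let $y\in\Sigma_{n,d}^*$ satisfy $y(b(a))=0$. The positive semidefinite form $(u,v)\mapsto y(uv)$ then has $I_d$ in its kernel. So $y$ annihilates $I_{2d}$, and it is a linear combination of evaluations at the one or two zeros. In the original coordinates,
$$y_j:=y(x_0^{2d-j}x_n^j)=\alpha\xi^j+\alpha'\xi'^{\,j},$$
where $\xi\ne\xi'$ are the ratios at these zeros. If only one weight is nonzero, the corresponding ratio is $y_1/y_0$. Otherwise, $\xi$ and $\xi'$ are the roots of a quadratic whose coefficients are rational in $y_0,\dots,y_3$.

*Case 2.* Take $D=d/2$, put $z_j=x_j^2$, and let $b(a)=\sum q_j(z)^2$. At the center of the ball, let $q_j=(z_0+\dots+z_n)^{D-1}\ell_j(z)$, where the linear forms $\ell_j$ satisfy $\sum\ell_j^2=\sum_{j<l}(z_j-z_l)^2$. This system has the simple zero $(1,\dots,1)$.

For nearby $a$, rescale the variables by positive factors so that the perturbed zero is again $(1,\dots,1)$. Then $b(a)$ lies in the span of the binomial squares
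$$z^\gamma(z_j-z_l)^2=(x^\gamma x_j^2-x^\gamma x_l^2)^2,\qquad|\gamma|=d-2.$$
At the center it is a combination of all of them with positive coefficients, so the same holds nearby. Hence $b(a)\in\mathscr D_{n,d}$, and it lies on $\operatorname{bd}K$ because it has a real zero.

Let $0\ne y\in\mathscr D_{n,d}^*$ satisfy $y(b(a))=0$. Then $y$ annihilates each of these squares. Positive semidefiniteness of the corresponding $2\times2$ moment matrices gives
$$y(z^\gamma z_j^2)=y(z^\gamma z_jz_l)=y(z^\gamma z_l^2).$$
So $y$ takes one value on all monomials in $z$. This value is nonzero, since otherwise all $2\times2$ moment matrices, and hence $y$, would vanish. In the original coordinates, the required ratio is $y(z_0^{d-1}z_n)/y(z_0^d)$. ∎

### 6.2. Univariate polynomials and ternary quartics

By Theorem 3.1, it remains to construct separators. In this subsection, $k\supseteq\mathbb R$ is $r$-closed and has finite transcendence degree over $\mathbb R$.

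**Lemma 6.2.** *Let $\alpha<\beta$ in $R$, with $(\alpha,\beta)\cap k=\emptyset$. After an affine change of variable over $k$, there is a convex valuation ring $\mathcal O$ of $R$ containing $\alpha,\beta$, such that they have the same residue $\zeta$. The degree of $\zeta$ over the residue field $\bar k$ of $k$ exceeds $r$. Every nonzero $p\in k[x]$ vanishing at $\alpha$ and $\beta$ has degree at least $2[\bar k(\zeta):\bar k]$.*

*Proof.* Scale so that $1\le\beta-\alpha\le2$. The convex subrings of $R$ form a finite chain $\mathcal O_0\subset\dots\subset\mathcal O_l=R$. Let $j$ be minimal such that $\alpha-c\in\mathcal O_j$ for some $c\in k$, and translate so that $c=0$. If $j=0$, the interval contains a rational number. So $j\ge1$, and we put $\mathcal O=\mathcal O_{j-1}$.

The ring $\mathcal O$ induces a rank-one valuation on the residue field of $\mathcal O_j$, and hence a nonarchimedean absolute value $|\cdot|_v$. We identify elements of $\mathcal O_j$ with their residues there, and write $k_j$ for the corresponding residue field of $k$. By minimality, $|\alpha-c|_v>1$ for every $c\in k_j$.

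As in [2], let $c^*$ be the mean of the conjugates of $\alpha$ over the completion of $k_j$. These conjugates are equidistant from each $c\in k_j$, and nonzero integers have absolute value $1$. Thus $|\alpha-c^*|_v\le|\alpha-c|_v$. Any $c\in k_j$ with $|c-c^*|_v<1$ therefore minimizes $|\alpha-c|_v$.

Lift this $c$ to $k$, choose $u\in k$ with $u>0$ and $|u|_v=|\alpha-c|_v$, and use the variable $(x-c)/u$. Since $|u|_v>1$, the two endpoints have the same residue $\zeta$ in the residue field of $\mathcal O$. By the choice of $c$, we have $\zeta\notin\bar k$. If $\zeta$ had degree at most $r$, a monic lift of its minimal polynomial would split in $k(i)$. This would give $\zeta\in\bar k(i)$, and hence $\zeta\in\bar k$.

Finally, divide $p$ by a coefficient of largest absolute value. Its reduction is a nonzero polynomial over $\bar k$ that has $\zeta$ as a multiple root. ∎

**Proposition 6.3.** *If $r\ge d$, then $\mathscr P_{1,d}$ has a closed-form separator.*

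*Proof.* Suppose that $p\in k[x]$ has degree at most $2d$ and is negative somewhere in $R$. Then it is negative on an unbounded interval, or between two roots. In either case it is negative at a point of $k$, by Lemma 2.3 or Lemma 6.2. Evaluation at that point separates $p$, and Lemma 2.2 applies. ∎

**Proposition 6.4.** *For $r=4$, the cone $\mathscr P_{2,2}$ has a closed-form separator.*

*Proof.* By Lemma 2.2, it suffices to rule out a ternary quartic form $f$ over $k$ that is nonnegative on $k^3$ but not on $R^3$. After adding a small multiple of $x_0^4+x_1^4+x_2^4$, we may assume that $f>0$ on $k^3\setminus\{0\}$ and that the curve $f=0$ is smooth. By the preceding proof, $f\ge0$ at all $R$-points of every line defined over $k$.

A transversal line over $k$ meets the curve in a nonreal point $z$ over $k(i)$. Choose a $k$-point $o$ on the tangent at $z$. Take a transversal $k$-line through $o$ as the line at infinity, and choose affine coordinates $(x,y)$ with $o$ as the vertical direction. The curve has no real points at infinity, so $\{f<0\}$ is bounded. Let $O$ be one of its semialgebraically connected components. The projection $(\alpha,\beta)$ of $O$ to the $x$-axis contains no point of $k$. By Lemma 2.3, neither endpoint lies in $k$.

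The discriminant of $f$ with respect to $y$ has degree at most $12$ and vanishes at $\alpha$ and $\beta$. The vertical tangents at $z$ and $\bar z$ contribute a quadratic factor over $k$, whose roots lie in $k(i)$. So $\alpha$ and $\beta$ are roots of a polynomial of degree at most $10$. In Lemma 6.2, the residue $\zeta$ therefore has degree exactly $5$.

Let $k^h\subseteq R$ be the henselization of $k$ at $\mathcal O$. Its residue field is $\bar k$, and its absolute Galois group acts transitively on the five conjugates of $\zeta$. The $x$-coordinate of every point in the closure of $O$ has residue $\zeta$. Hence a finite Galois-stable set containing $j$ such points has at least $5j$ elements, and the orbit of each such point has size divisible by $5$.

The minimum of $f$ over $O$ is attained at a critical point $z_0$. The top-degree part of $f$ is squarefree, so there are at most nine critical points. Thus $z_0$ has exactly five conjugates over $k^h$, and a conic over $k^h$ passes through them. If this conic is reducible, one of its lines contains all five points, because they remain conjugate over a quadratic extension. We obtain a line or a smooth conic $Q$, defined over $k^h$, through $z_0$.

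The real locus of $Q$ is not contained in the closure of $O$. A line is unbounded, and an ellipse inside that closure would have a center over $k^h$ whose $x$-coordinate has residue $\zeta$. Being a semialgebraic circle in the projective plane, the real locus therefore meets $\operatorname{bd}O$ in at least two points. By conjugation, $Q$ meets the smooth quartic in at least ten points. This contradicts Bézout's theorem. ∎

### 6.3. The classification

**Theorem 6.5.** *Let $K$ be $\Sigma_{n,d}$ or $\mathscr P_{n,d}$, with $n,d\ge1$. The following are equivalent.*

1. *$d^n\le4$.*
2. *Some barrier for $K$ is computed by an elementary $4$-formula.*
3. *$K$ has an LHSCB whose gradient is piecewise expressible by radicals.*

*For $K=\Sigma_{n,d}$ and the log-determinant barrier of $K^*$, these hold if and only if B-certificates can be computed by radicals. For $n=1$ and any $r\ge4$, the corresponding statements for $r$-formulas hold if and only if $d\le r$.*

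*Proof.* The negative statements follow from Theorem 6.1. If $d^n\le4$, then either $d=1$, or $n=1$ and $d\le4$, or $n=d=2$. In these cases, and whenever $n=1$, Hilbert's theorem gives $\Sigma_{n,d}=\mathscr P_{n,d}$. Symmetric Gaussian elimination provides a separator for $d=1$. Propositions 6.3 and 6.4 provide the others. Now apply Theorem 3.1. ∎

In particular, having a closed-form barrier is preserved neither by duality nor by linear images. For $r=4$, the cone $\Sigma_{1,5}\subset\mathbb R^{11}$ is a counterexample to both.

**Example 6.6 (copositive cones).** Suppose that a symmetric matrix $X$ over $k$ is not copositive over $R$. Minimize $v^{\mathrm T}Xv$ over the standard simplex, and let $I$ be the support of a minimizer. The optimality conditions show that the linear system
$$X_{II}v_I=\lambda\mathbf 1,\qquad\mathbf 1^{\mathrm T}v_I=1,\qquad v_I\ge0,\qquad\lambda<0$$
is solvable over $R$. It is therefore solvable over $k$, and after padding $v_I$ with zeros, $vv^{\mathrm T}$ separates $X$. By Lemma 2.2 and Theorem 3.1, every copositive cone has an LHSCB given by radicals and one logarithm, with parameter arbitrarily close to its dimension.

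## 7. Discussion

For semialgebraic cones, closed-form proofs of non-membership and closed-form barriers exist together. When the dual cone has a closed-form barrier, so do closed-form B-certificates. For SOS cones, all three exist in radicals only when $d^n\le4$. Beyond that range, working with the dual barrier or with a lifting, as in [15, 23], cannot be replaced by an elementary formula for a primal barrier. Likewise, the number of Newton steps needed to find a B-certificate cannot be bounded independently of the polynomial, although the set of certificates has nonempty interior.

These results concern the existence of finite formulas, and not running times. They do not prevent the efficient evaluation of a barrier by iteration. Conversely, Section 4 gives no useful bound on the size of its formula, as the copositive example suggests. The negative results also do not cover definite integrals, unrestricted periodic functions, or the larger set of H-certificates of [15].

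Two questions remain open. The first is the exact degree of the equations needed for $\Sigma_{n,d}$ when $n\ge2$ and $d^n\ge5$; we have shown only that it is at least $d^n$. The second is whether every semialgebraic proper cone is a linear image of a semialgebraic cone with a barrier in radicals. By Theorem 3.1, this is now a question about separators alone.
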